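# The Error of Manhattan Distance and Local Features on the Sliding Tile Puzzle

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming learns heuristics whose error is bounded by a multiple of the best max-norm error attainable with the given features. We ask how large this error is on the $n\times n$ sliding tile puzzle. We show that Manhattan distance underestimates the optimal cost by $O(n^{5/2})$, improving the bound $O(n^{11/4})$. We also show that it can underestimate by $\Omega(n^{7/3}/\log^{1/3}n)$, far more than a constant per tile. Small pattern databases do not remove this error. For $k$ up to nearly $n^{1/3}$, every linear combination of features that each depend on $k$ tiles has error $\Omega(n^{7/3}/(k\sqrt{\log n}))$, however many features it uses.

## Introduction

A learned heuristic can only be as accurate as its features allow. Petrik and Zilberstein (2008) use linear programs to learn admissible heuristics in the span of a basis $M$. All of their error bounds are multiples of
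$$\epsilon(M)=\min_x\|v^*-Mx\|_\infty ,$$
where $v^*$ is the optimal value function. They test the method on the 8-puzzle, where it recovers Manhattan distance from the distances of the individual tiles, and they point out that pattern databases can also serve as features. But how fast does $\epsilon(M)$ grow with the board for these bases? Can a large enough collection of small patterns bring it down to a constant per tile?

Much is known about the puzzle itself. Solving it optimally is NP-hard, although a constant-factor approximation exists (Ratner and Warmuth 1990; Demaine and Rudoy 2018). Its diameter is $\Theta(n^3)$ (Parberry 1995). The closest work to ours is by Zhong (2023), who moves tiles between square regions along corridors and shows that Manhattan distance has error $O(n^{11/4})$. This is the best published upper bound that we know. In the other direction, linear conflicts (Hansson, Mayer, and Yung 1992) give states with error $\Omega(n^2)$, and we know of no larger lower bound. Pendurkar et al. (2022) show, assuming P $\ne$ NP, that efficiently computable heuristics cannot be precise enough to identify the optimal cost. Our bounds are unconditional and concern much larger errors.

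We reduce the upper bound to $O(n^{5/2})$ and raise the lower bound to $n^{7/3-o(1)}$. The lower bound comes from a global obstruction. An efficient solution moves tiles along lanes, but it can afford to keep only a few lanes open, and some states require the lanes to be relocated many times. We then extend the lower bound to all linear combinations of local features. These include weighted additive pattern databases (Felner, Korf, and Hanan 2004) and potential heuristics of bounded dimension (Pommerening, Helmert, and Bonet 2017). We prove that the exponent $7/3$ is exact for the class of states used in the lower bound. For arbitrary states, the gap between $7/3$ and $5/2$ remains open.

The next section fixes the notation and the basic operations. We then construct short solutions, and after that we construct states that have none. The last technical section combines the two constructions to bound the approximation error.

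## Formal Framework

The cells of the board are points of $\mathbb Z^2$, with the origin at a central cell and distance measured in the $\ell_1$ norm. Every tile has a *home* cell, and the home of the blank is a corner. A *state* is an arrangement reachable from the goal. Two arrangements with the blank in the same cell are mutually reachable exactly when they differ by an even permutation. Throughout, $n$ is sufficiently large and all implied constants are absolute.

Let $d(s)=-v^*(s)$ be the optimal number of moves from $s$. Let $D(s)$ be the Manhattan distance, that is, the total distance of the tiles from their homes. The *excess* of $s$ is
$$E(s)=d(s)-D(s)\ge 0 .$$
A move is *bad* if it increases $D$. A solution with $W$ bad moves has length $D(s)+2W$.

**Definition 1.** A feature is *$k$-local* if it is determined by the positions of the blank and of at most $k$ specified tiles, or by the contents of at most $k$ specified cells. A basis is $k$-local if all its features are.

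The following operations are essentially standard. Part (b) follows the approach of Ratner and Warmuth (1990), and Demaine and Rudoy (2018) use the same retracing argument.

**Lemma 1.** *Each of the following can be done with no other net change to the state.*

*(a) Three tiles within distance $r$ of the blank can be cycled in $O(r)$ moves.*

*(b) An even permutation of the tiles with total displacement $\Delta$ can be performed in $O(\Delta+T)$ moves, if some connected set of $T$ cells contains the blank and meets every nontrivial cycle.*

*(c) The blank can be exchanged with a tile within distance $r$ in $O(r)$ moves. If their distance is even, two other tiles of our choice within distance $r$ are also exchanged.*

*Proof.* (a) A tile advances one cell in $O(1)$ moves when the blank is led around it. Thus $O(r)$ moves gather the three tiles and the blank in a $3\times3$ square. Cycle the tiles there in $O(1)$ moves, and undo the gathering.

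(b) List the cycles in the order in which a tour of the connected set meets them. Write each as a product of transpositions of consecutive cells of the cycle. Replace each successive pair of transpositions by at most two 3-cycles on the same cells. Every cell is now in $O(1)$ 3-cycles, and a walk of length $O(\Delta+T)$ visits their cells in order.

Lead the blank along this walk, viewing the tiles as tokens that carry labels. After visiting the cells of a 3-cycle, use (a) to cycle the labels of the three tokens that began on those cells. The cost is at most proportional to the diameter of the triple plus the number of steps these tokens have made in the walk. Each token is used $O(1)$ times, so the total is $O(\Delta+T)$. Retracing the walk returns every token to its cell.

(c) Slide the blank to the tile's cell along a shortest path, and apply (b). □

We call the operation in (c) a *jump*. By (b), any two states whose tile positions differ by a total distance $\Delta$ are connected by
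$$O(\Delta+n^2)\ \text{ moves.}\tag{1}$$

## Upper Bounds on the Excess

As in Zhong (2023), tiles travel between regions along corridors. Our corridors are short queues shared by tiles with all destinations.

A *network* of spacing $q$ has $K^2$ *hubs*. These are $2\times2$ squares arranged in a $K\times K$ grid of spacing $q$. Adjacent hubs are joined by two parallel *lanes* of $q-2$ cells, one in each direction. A lane leads from its *entry* to its *exit*, and consecutive lanes of the same direction are collinear. The *route* between two hubs is the shortest sequence of lanes that goes first horizontally and then vertically.

To *run* a directed walk $e_1,\dots,e_r$ of lanes, we treat its lanes in reverse order. The blank jumps to the exit of $e_r$, which *pops* the tile there. It then *pulls* the lane by sliding to the entry, which advances every tile in the lane by one cell. Next, a *transfer* pushes a tile into $e_r$ and pops $e_{r-1}$, and so on. A final jump pushes a tile into $e_1$. There are two kinds of transfer.

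- A *direct* transfer requires the two lanes to have the same direction. It is a jump of length 3 across the hub, so the popped tile is the one pushed. It takes $O(1)$ moves.
- An *indirect* transfer consists of two jumps through the cell of a tile stored near the hub. The stored tile is pushed, and the popped tile takes its place.

**Lemma 2.** *There is a constant $C_0$ such that, from any state with $m\ge C_0n$ misplaced tiles, a state with at most $3m/4$ misplaced tiles can be reached with $O(n^{3/2}\sqrt m)$ bad moves.*

*Proof.* Let $K=\lfloor\frac12\sqrt{m/n}\rfloor$ and $q=\lfloor n/K\rfloor$. Then $2\le K\le q/3$ and $Kn\le m$, and both $mq$ and $Kn^2$ are $O(n^{3/2}\sqrt m)$.

Divide the board into $K\times K$ *districts* with sides between $q$ and $2q$. Lay out a network with a hub in the lower left corner of each district. One cell of each hub is a parking cell for the blank, and two others supply the extra exchange for even jumps. Jump the blank to a parking cell.

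For each lane $e$, choose a *store* of $K$ tiles in the district of its first hub, off the hubs and lanes. The stores are disjoint. The tiles initially in $e$ or its store are *dummies*, and their route consists of $e$ alone. Hubs, lanes and stores hold $O(Kn)$ tiles in all. Any other tile outside its home district is *waiting*, and has the route from its present district to its home district. Let $f_Q$ be the number of tiles initially waiting in district $Q$.

*Planning a batch.* A batch starts when a waiting tile *departs*, that is, ceases to be waiting. Let $e_1$ be its first lane. Given $e_i$, let $t_i$ be the tile nearest the exit of $e_i$ that has not yet been chosen in this batch. If the route of $t_i$ continues, let $e_{i+1}$ be its next lane. Otherwise $t_i$ *arrives* in the district at the end of $e_i$, and we apply the first applicable rule:

1. If no tile is waiting there, the batch ends in a *stall*.
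2. If this is the $K$th arrival, the batch ends, and the next batch starts in this district.
3. A tile waiting there departs, and $e_{i+1}$ is its first lane.

Between arrivals, the walk only goes straight or turns from horizontal to vertical, so it repeats no lane. Each lane therefore occurs at most $K\le q-2$ times in the batch, and every $t_i$ exists.

*Executing a batch.* Jump to the parking cell of the last hub and run $e_1,\dots,e_r$. The tiles popped are exactly the $t_i$, possibly in another order. Use a direct transfer when the walk and the route of the popped tile both go straight. Every other push uses a tile that was in the lane's store when the batch began. There are enough of these, since the lane occurs at most $K$ times.

Departing tiles join the store of their next lane without moving. So do popped tiles whose routes continue, unless they were transferred directly. The plan assigns one tile to a lane for each occurrence of that lane, so every store again has $K$ tiles.

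The blank ends in the first district, and the parking cell of the last hub holds a popped tile. With at most two jumps, move $t_r$ to the blank's cell, and move the tile on that parking cell, if different, to the cell of $t_r$. The blank is parked again, and $t_r$ is *abandoned*.

*Restarting.* At the beginning, and after each stall, we *restart* in any district $Q$ that has a waiting tile and has had fewer than $\lceil\eta f_Q\rceil$ restarts. Here $\eta=C_1Kn/m$ for a large constant $C_1$. The process ends when no such district exists. There are $O(Kn)$ restarts, and $O(m/K)=O(Kn)$ batches that do not stall.

Define the *deficit* of $Q$ as the number of tiles that have a route ending in $Q$ and have not arrived, minus the number waiting in $Q$. Apart from the effect of the blank, as many tiles must enter a district as must leave it. Hence the initial deficits have total absolute value $O(Kn)$. The final deficits sum to the number of tiles in lanes and stores, which is also $O(Kn)$.

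Let $U$ be the set of districts that still have waiting tiles at the end. Outside $U$, the final deficit is nonnegative. A district $Q\in U$ has had no stall, so each arrival in $Q$ was followed by a departure from $Q$. Each restart in $Q$ raised its deficit by one, and there were at least $\eta f_Q$ of them. Therefore $\eta\sum_{Q\in U}f_Q=O(Kn)$, with a constant independent of $C_1$. For large $C_1$, at most $m/2$ tiles remain waiting.

*Cost.* A dummy is pulled at most $q$ times. Any other tile is pulled along a monotone route that ends within $O(q)$ of its home, so only $O(q)$ of these moves are bad. Each tile has at most $2K$ direct transfers. An indirect transfer costs $O(q)$, and occurs only when the planned tile or the popped tile turns or arrives. There are thus $O(m)$ of them. Each batch needs $O(n)$ further moves. The total is $O(mq+Kn^2)$ bad moves.

Finally, consider the arrangement in which the blank and all tiles that are not waiting are at home. The waiting tiles fill the remaining cells, staying in their present districts whenever possible. Only $O(m)$ tiles must move to reach it. Only $O(Kn)$ tiles that are not waiting must change district: dummies, abandoned tiles, and tiles in hubs, lanes and stores. Consequently, only $O(Kn)$ waiting tiles change district. Exchange two adjacent tiles in this arrangement if parity requires it. By (1), it can be reached in $O(mq+Kn^2)$ moves, and it has at most $m/2+2$ misplaced tiles. □

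**Theorem 1.** *Every state satisfies $E(s)=O(n^{5/2})$.*

*Proof.* Apply Lemma 2 until fewer than $C_0n$ tiles are misplaced. The numbers of bad moves are bounded by a geometric series with sum $O(n^{5/2})$. Now $D=O(n^2)$, and (1) completes the solution. □

The maximum of $D$ is $n^3+O(n^2)$ and its mean is $\frac23n^3+O(n^2)$. The maximal and mean optimal costs are therefore $n^3+O(n^{5/2})$ and $\frac23n^3+O(n^{5/2})$, which sharpens both estimates of Zhong (2023).

We can do better when whole regions are translated, because the network can then follow the tiles that it serves. From now on, let $g=4\lceil n^{1/3}\rceil$ and $q=g^2$.

**Definition 2.** A *block* is a square $a+[0,q)^2$, with $a\in q\mathbb Z^2$, that lies in the board at distance at least $q$ from its boundary. Let $\Phi=\{0,4,\dots,q-4\}^2$. Given an even permutation $\Pi$ of the blocks and a set $A\subseteq\Phi$, the *block state* $s(\Pi,A)$ is defined as follows. The tile at offset $o\in A$ in block $B$ has its home at offset $o$ in $\Pi(B)$. All other tiles and the blank are at home.

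**Proposition 1.** *Every block state satisfies $E(s)=O(n^{7/3})$.*

*Proof.* The blocks form a $K\times K$ array with $K\le n/q\le g/64$. Divide $[0,q)^2$ into $g^2$ *patches* of side $g$, and process them in snake order. We use a network of spacing $q$ with one hub per block, placed at offset $(1,1)$ in the current patch.

Each block $B\ne\Pi(B)$ has a route to $\Pi(B)$. Every tile in a lane or store is given one of these routes as its *type*. Each hub stores one tile for every route that contains the hub, including routes that start or end there. This store and a parking cell occupy cells of the current patch that are congruent to $(3,3)$ modulo 4. There are $g^2/16>K^2$ such cells. Cells congruent to $(0,3)$ supply any extra exchanges required by parity. Neither these cells nor the lanes use an offset in $\Phi$.

The routes along a cycle of $\Pi$ form a closed walk. In each connected component of the union of the routes, splice these walks into one closed walk. It changes direction $O(1)$ times per route.

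A *round* for an offset $o\in A$ in the current patch runs this walk once and parks the blank again. On its first visit to the hub of each block $B\ne\Pi(B)$, it also exchanges the tile at offset $o$ with the stored tile of the route ending at $B$. The latter tile is *delivered*, and the former receives the type of the route starting at $B$.

We arrange that every round pushes each type into each of its lanes once, in a fixed order for that lane. The initial tiles of a lane receive the types that this periodic order would produce. Every round then also pops each type once, in a fixed order.

Choose the orders successively along each straight line of lanes. Suppose that the order for $e'$ is fixed and $e$ is the next lane. Whenever the walk continues from $e'$ to $e$ and the popped type does too, make the transfer direct. This fixes the places of some distinct types in the order for $e$. The other types fill the remaining places arbitrarily, and are pushed from the store. After a round, every store again holds one tile of each of its types. There are $O(K)$ direct and $O(1)$ indirect transfers per route.

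For each patch, visit the components in snake order, and perform all the rounds of a component consecutively. Over all patches, the pulls take at most $D(s)$ moves. Transfers and exchanges take $O(q^2K^2g)=O(n^2g)$ moves. Travel between components takes $O(g^2K^2q)=O(n^2)$ moves.

Between patches, translate the $O(Kn)$ tiles in lanes and stores by the vector $v$ leading to the next patch. To obtain a permutation, extend each maximal progression $c,c+v,\dots$ of their cells by one cell, and close it into a cycle. The added cell does not hold the blank, and its offset is not in $\Phi$. The total displacement is $O(Kng)$, and the hubs, lanes and current patches form a connected set of $O(Kn)$ cells. By Lemma 1, this shift and the jump to a new parking cell take $O(Kng)$ moves. All shifts together take $O(n^2g)$ moves.

It remains to bound the final Manhattan distance. The tiles in lanes and stores at the beginning or the end contribute $O(Kn^2)$. Any other delivered tile is in its home block. If it underwent $r$ shifts while in the network, it is within $O(g(r+1))$ of home. The sum of these numbers $r$ is $O(Kng^2)=O(n^2)$, so these tiles contribute $O(n^2g)$. The remaining tiles began at home and were never pulled, so they also contribute $O(n^2g)$. Now (1) completes a solution of length $D(s)+O(n^{7/3})$. □

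## Lower Bounds on the Excess

We construct block states with many long cycles. Each cycle uses every one of $N$ rows, and must advance almost evenly in all of them. A solution with few bad moves, however, can keep lanes open in only a quarter of the rows at a time. We order the rows differently in each cycle, so that no such quarter is very useful.

For a cyclic permutation $\pi_j$ of $[N]=\{1,\dots,N\}$ and a proper subset $X$ of $[N]$, let $\lambda_j(X)$ be the length of the longest sequence $i,\pi_j(i),\pi_j^2(i),\dots$ contained in $X$.

**Lemma 3.** *For $N\ge2$, there are cyclic permutations $\pi_1,\dots,\pi_N$ such that $\sum_j\lambda_j(X)=O(N\log N)$ whenever $|X|\le N/4$.*

*Proof.* Choose them uniformly and independently. For fixed $X$, we have $\Pr[\lambda_j(X)\ge t]\le N4^{-t}$, and so $\mathbb E\,2^{\lambda_j(X)}\le2N$. The sum therefore exceeds $N\log_2(2N)+N+1$ with probability at most $2^{-N-1}$. Take a union bound over $X$. □

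Let $N$ be even with $2\le N\le c_0n^{1/3}$, where $c_0$ is a small constant. Choose a multiple $b$ of $200q$ with $n/(400N)\le b\le n/(200N)$. Put $u=b/100$ and $L=Nb$. Let
$$p_0,\dots,p_5=(-4,0),\ (4,0),\ (1,-5),\ (2,2),\ (-5,1),\ (-1,5).$$
For $0\le l\le5$ and $i,j\in[N]$, define an *anchor* of *level* $j$:
$$a(l,i,j)=b\,\big(10Np_l+(-i,i)-(-1)^l(j,0)\big).$$
Distinct anchors are at least $b$ apart. The *depot* of an anchor $a$ is $a+[0,b/200)^2$. It is a union of blocks and lies within distance $u$ of $a$.

The successor $a^+$ of $a(l,i,j)$ is $a(l+1,i,j)$ if $l<5$, and $a(0,\pi_j(i),j)$ if $l=5$. The anchors of each level thus form a single cycle. Let $\Pi_N$ translate every depot to that of its successor and fix all other blocks. It is even because $N$ is even.

In the state $s(\Pi_N,A)$, call the misplaced tiles *movers* and the others *residents*. Every depot initially holds the same number $\mu$ of movers. A mover that starts at $a(0,i,j)$ is *eastbound in row $i$*. Its home is due east of its start, and both are within $u$ of the line $y=ib$.

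Fix a solution with $W$ bad moves, of which tile $z$ makes $\beta(z)$. A tile always stays within $\beta(z)$ of the rectangle spanned by its start and home. A mover therefore stays within $\beta(z)+u$ of the rectangle spanned by its two anchors.

Write $P(x,y)=|x+y|$ and $r_j=(40N+j)b$, and let $Z_c$ be the square $|x|,|y|\le cL$. The coordinates give two properties.

**(G1)** Consecutive anchors of level $j$ lie on the two opposite lines $x+y=\pm r_j$, and between them both coordinates change weakly in the same direction. On the rectangle they span, $P$ therefore equals $r_j$ minus the distance to the nearer anchor.

**(G2)** The square $Z_7$ initially holds only residents. It is disjoint from the rectangle spanned by the start and home of any mover that is not eastbound.

Let $\chi(x)=\min(1,\max(0,x/L))$. The *progress* $G_{ij}(t)$ is the sum of $\chi(x)$ over the positions $(x,y)$, at time $t$, of the movers that started at $a(0,i,j)$. It begins at $0$ and ends at $\mu$.

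**Lemma 4.** *There are numbers $V_j$ with $\sum_jV_j=O(W/b+N)$ such that, at all times,*
$$\sum_i\big|G_{\pi_j(i),j}(t)-G_{ij}(t)\big|\le V_j .$$

*Proof.* Consider the integer thresholds $\tau\in[r_j-3u,r_j-2u)$, for all $j$. Let $F(\tau)$ be one plus the number of tiles whose home has $P\le\tau$ and that ever visit a cell with $P>\tau$. A tile $z$ is counted for at most $\beta(z)$ thresholds. This is clear for a resident. For a mover of level $j'$, the threshold must exceed $r_{j'}+u$, while (G1) gives $P\le r_{j'}+u+\beta(z)$. By averaging, we can choose one threshold $\tau_j$ in each interval so that the numbers $F_j=F(\tau_j)$ sum to at most $N+W/u$. Put $F_{N+1}=0$.

The board has only one blank. At any time, therefore, at most $F_j$ tiles whose homes have $P>\tau_j$ occupy cells with $P\le\tau_j$.

A mover is *in transit* if it is more than $10u$ from both its anchors. It *disturbs* level $j$ if it has level $j$ and is in transit, or if it has another level and is within $20u$ of an anchor of level $j$. Let $S_j$ count the movers, of any level $j'\le j$, with $\beta(z)>(j-j'+1)u$. Then $\sum_jS_j\le W/u$. At any time, at most $I_j=F_j+F_{j+1}+S_j$ movers disturb level $j$:

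- One of level $j$ either has $\beta(z)>u$, or has $P\le r_j-6u\le\tau_j$ by (G1).
- One of a higher level has $P\le r_j+20u\le\tau_{j+1}$.
- One of a lower level $j'$ has $\beta(z)\ge(100(j-j')-21)u$, and is counted by $S_j$.

For an anchor $a$, let $\phi_a$ be $1$ within distance $10u$ of $a$, be $0$ beyond distance $20u$, and be linear in the distance in between. Let $H_j$ be the total variation of $\phi_a$ along the trajectories of the residents, summed over the anchors of level $j$. Residents make at most $2W$ moves, so $\sum_jH_j=O(W/u)$.

Fix a time and an anchor $a$ of level $j$. Among the movers within $10u$ of $a$, let $o_a$ count those that started in its depot, and let $c_a$ count those whose home is there. The sum of $\phi_a$ over the positions of all tiles and the blank is constant. Hence $\mu-o_a-c_a$ equals the $\phi_a$-weight of the disturbing movers and the blank, plus the change in the weight of the residents. Also, $\mu-o_a-c_{a^+}$ is the number of movers from $a$ that are in transit. Subtracting, and summing over the anchors of level $j$, gives
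$$\sum_a|c_{a^+}-c_a|\le2I_j+1+H_j .$$
Finally, $\sum_i|G_{ij}-c_{a(1,i,j)}|\le I_j$, since only movers in transit contribute to the difference. We may take $V_j=4I_j+1+H_j$. □

**Lemma 5.** *Suppose that $W\le NL^2/40$. The solution can be divided into $O(N)$ consecutive windows, each with a set $X\subseteq[N]$ of at most $N/4$ rows, with the following property. The increases of the $G_{ij}$ with $i\notin X$, summed over all moves of all windows, total $O(W/b+N)$.*

*Proof.* Let $R_i$ be the rectangle $|x|\le2L$, $|y-ib|\le20u$. Row $i$ is *open* when $R_i$ contains at least $L/2$ movers. Let $w_i$ be the sum of $\max(0,10u-\operatorname{dist}(p,R_i))$ over the cells $p$ that do not hold a resident. An open row has $w_i\ge5uL$. A move of a resident changes at most one $w_i$, by at most one, and other moves change none.

The function $\max(0,L-\operatorname{dist}(p,Z_3))$ is supported in $Z_4$, which initially holds only residents. Its sum over the residents never falls more than $W$ below its initial value. So at most $W/L$ cells of $Z_3$ lack a resident, and $\sum_iw_i\le10uW/L$. At any time, then, at most $5W/L^2\le N/8$ rows have $w_i\ge2uL$.

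Start a new window after every $NuL/4$ moves of residents. This gives at most $1+20N$ windows. Let $X$ consist of the rows that are open at some time in the window. At most $N/12$ of the $w_i$ can rise by $3uL$ during a window, so $|X|\le N/8+N/12\le N/4$.

Call a move *irregular* if it occurs in $Z_4$ and is not an eastward step of an eastbound mover. A resident or eastbound mover $z$ makes at most $2\beta(z)$ irregular moves. By (G2), any other mover that enters $Z_4$ has $\beta(z)\ge3L$, and so makes at most $2n+2\beta(z)=O(\beta(z))$ moves in all. There are thus $O(W)$ irregular moves.

A move increases at most one $G_{ij}$, and does so by $1/L$. We set aside three kinds of moves.

1. Moves by tiles with $\beta(z)>u$. There are $O(nW/u)$ of these.
2. The last $L$ moves of each window. There are $O(NL)$ of these.
3. Moves for which at least $u$ of the next $L$ moves are irregular. There are $O(LW/u)$ of these.

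Together they contribute $O(W/b+N)$.

Suppose that any other move increases $G_{ij}$. It leaves the blank at a cell with $0\le x<L$ and $|y-ib|\le2u$. The next $L$ moves occur in $Z_4$ and in the same window. Fewer than $u$ of them are irregular, and the rest take the blank west. So the blank stays in $R_i$ and leaves at least $L-2u$ columns behind it. Its last departure from such a column, unless irregular, deposits a mover that remains there for the rest of these $L$ moves. Thus $R_i$ then contains at least $L-3u\ge L/2$ movers, and $i\in X$. □

**Proposition 2.** *There are constants $C_2,c_2>0$ such that*
$$\frac{|A|}{|\Phi|}\ge C_2\,\frac{N^3\log n}{n}\quad\Longrightarrow\quad E\big(s(\Pi_N,A)\big)\ge c_2Nn^2 .$$

*Proof.* Suppose that a solution has $W\le NL^2/40$. Then $W/b+N=O(N^3b)$. By Lemma 4, there is a set $J$ of at least $N/2$ levels with $V_j=O(N^2b)$.

Fix a window of Lemma 5, and let $\Delta_{ij}$ be the change of $G_{ij}$ during it. Lemma 4, applied at both ends of the window, gives
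$$\sum_i|\Delta_{\pi_j(i),j}-\Delta_{ij}|\le2V_j .$$
For $i\in X$, follow the cycle $\pi_j$ backward to the first row $i'\notin X$. Bound $\Delta_{ij}$ by $\Delta_{i'j}$ plus the absolute differences along the way. Each difference is used at most $\lambda_j(X)$ times, so
$$\sum_i\Delta_{ij}\le N\sum_{i\notin X}\max(0,\Delta_{ij})+2V_j\lambda_j(X).$$
Sum over $j\in J$ and over the $O(N)$ windows. Lemmas 3 and 5 give
$$\tfrac12N^2\mu\le N\cdot O(N^3b)+O(N)\cdot O(N^2b)\cdot O(N\log N).$$
Hence $\mu=O(N^2b\log n)$. Since $\mu=\Theta(b^2|A|/|\Phi|)$ and $b=\Theta(n/N)$, this contradicts the hypothesis when $C_2$ is large. Every solution therefore has $W>NL^2/40$, and $L\ge n/400$. □

Taking $A=\Phi$ and $N$ a small multiple of $(n/\log n)^{1/3}$, and recalling Proposition 1, we obtain the following.

**Theorem 2.** *The largest excess of a block state is $\Omega(n^{7/3}/\log^{1/3}n)$ and $O(n^{7/3})$.*

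## Approximation Bounds

Theorem 2 leaves open whether other features can predict the excess. We show that local features cannot, using the polynomial method (Nisan and Szegedy 1994). The excess of $s(\Pi_N,A)$ is already large when $A$ is sparse, and Proposition 1 limits its later growth. No polynomial of low degree behaves in this way.

**Theorem 3.** *There is a constant $c>0$ such that, for $1\le k\le c\,n^{1/3}/\sqrt{\log n}$, every $k$-local basis $M$ satisfies*
$$\epsilon(M)=\Omega\!\left(\frac{n^{7/3}}{k\sqrt{\log n}}\right).$$

*Proof.* Let $h$ be in the span of $M$, with $\|h-d\|_\infty=\epsilon$. We may assume that $\epsilon\le n^{7/3}$. Put
$$N=2\left\lfloor \frac{c\,n^{1/3}}{k\sqrt{\log n}}\right\rfloor .$$
Include each offset in $A$ independently with probability $\rho$, and let $s=s(\Pi_N,A)$. The position of any given tile depends on the membership of at most one offset, as does the content of any given cell. The blank is always at home. Since $D$ is a sum of 1-local features,
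$$f(\rho)=\mathbb E\,[h(s)-D(s)]$$
is a polynomial of degree at most $k$. It is within $\epsilon$ of $\mathbb E\,[E(s)]$. In particular, $f(0)\le\epsilon$, and Proposition 1 gives $|f|=O(n^{7/3})$ on $[0,1]$.

Markov's inequality for polynomials states that a polynomial of degree at most $k$ satisfies $\max|f'|\le2k^2\max|f|$ on $[0,1]$. Let $\rho_0=2C_2N^3\log n/n$, which is at most $1$ for small $c$. Then
$$f(\rho_0)\le\epsilon+O(k^2\rho_0n^{7/3})\le\epsilon+O(c^2)\,Nn^2 .$$
On the other hand, $\rho_0|\Phi|=\Omega(n^{1/3})$. By Chebyshev's inequality, $|A|\ge\rho_0|\Phi|/2$ with probability at least $1/2$. The excess is nonnegative, so Proposition 2 gives
$$f(\rho_0)\ge\tfrac12c_2Nn^2-\epsilon .$$
For small $c$, the two inequalities imply $\epsilon\ge c_2Nn^2/8$. □

We now return to the linear program in Eq. (7) of Petrik and Zilberstein (2008), with all constraints present. In terms of costs, it finds $h\le d\le\theta$ in the span of the basis and minimizes $\delta=\max_s(\theta(s)-h(s))$. Its constraints on $h$ mix consistency and admissibility with a weight $\alpha\in[0,1]$.

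**Corollary 1.** *Let $k$ be as in Theorem 3, and let $M$ be a $k$-local basis whose span contains $D$ and the constants. For every $\alpha$, the optimal value of the program satisfies*
$$\Omega\!\left(\frac{n^{7/3}}{k\sqrt{\log n}}\right)\le\epsilon(M)\le\delta\le O(n^{5/2}).$$

*Proof.* Every feasible pair has $\|h-d\|_\infty\le\delta$, and Theorem 3 gives the lower bound. The function $D$ is consistent and admissible, so $h=D$ and $\theta=D+\max_sE(s)$ are feasible. Theorem 1 gives the upper bound. □

With a constant feature added, the first basis in their experiments is the case $k=1$. Their second basis consists of the indicators of the values of $D$. It is not local, but it obeys a similar bound.

**Corollary 2.** *If the span of $M$ consists of the functions of $D$, then*
$$\Omega(n^{7/3}/\log^{1/3}n)\le\epsilon(M)\le\delta\le O(n^{5/2}).$$

*Proof.* Only the first inequality is new. Starting from the goal, take the concentric square rings of the board from the outside in. Lead the blank $r$ times around the ring of $4r$ cells, and then step to the next ring. Each tile of that ring advances $r+O(1)$ cells, along a path that is monotone apart from $O(1)$ steps. Every state visited therefore has excess $O(n^2)$.

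Along this sequence, $D$ goes in unit steps from $0$ to $\frac23n^3-O(n^2)$. The state constructed for Theorem 2 has at most $6N^2(b/200)^2$ movers, and hence $D<n^3/2$. Some visited state thus has the same features as that state, but an optimal cost that is smaller by $\Omega(n^{7/3}/\log^{1/3}n)$. □

## Conclusion

The worst-case error of Manhattan distance on the $n\times n$ puzzle lies between $n^{7/3-o(1)}$ and $O(n^{5/2})$. The same lower exponent holds for every linear combination of features on $n^{o(1)}$ tiles. An error of $O(1)$ per tile requires features that depend on $\Omega(n^{1/3}/\sqrt{\log n})$ tiles, whatever the number of features or samples.

These results are asymptotic, and their constants are too large to say anything about the usual benchmark sizes. The main open question is whether the moving network of Proposition 1 can be adapted to arbitrary states. That would make $7/3$ the exact exponent.
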